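# Deep Narrow Boltzmann Machines are Universal within Polylogarithmically Many Layers of the Parameter Count

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the depth at which deep Boltzmann machines become universal, up to an additive term that is polylogarithmic in the width. With $n$ visible units and hidden layers of $w\ge n$ units, $\frac{2^n}{w(w+1)}+O(\log^{15}w)$ hidden layers suffice to represent every strictly positive distribution exactly. At least $\frac{2^n}{w(w+1)}-\frac1w$ hidden layers are necessary, even for approximation. For $w=n$, this reduces the difference between the sufficient and the necessary depth from exponential to polylogarithmic in $n$. The proof exploits the undirected interactions. We show that the usual method, which enlarges a support set by feedforward layers, misses our bound by exponentially many layers.

## 1 Introduction

How large must a neural network be in order to model every probability distribution on $n$ bits? A dimension count shows that it needs $2^n-1$ parameters. A given architecture may need many more, because a model of full dimension can still miss much of the probability simplex. Narrow networks face the further difficulty that they have no spare units for intermediate computations. In this paper we prove that, for deep narrow Boltzmann machines, the dimension count gives the correct depth up to polylogarithmically many layers.

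In a deep Boltzmann machine (DBM) (Salakhutdinov and Hinton, 2009), binary units are arranged in layers, and consecutive layers are joined by undirected interactions. Montúfar (2015) proved that a DBM with $n$ visible units and $L$ hidden layers of $n$ units is a universal approximator if

$$L\ge \frac{2^{n'}}{2(n'-\log_2 n'-1)}\quad\text{for some } n'=2^k+k+1\ge n,$$

and only if $L\ge (2^n-n-1)/(n(n+1))$. To our knowledge these are the best published bounds. Their ratio is at least of order $n$. We bound the *difference* between the minimal depth and the lower bound by $O(\log^{15}n)$. This is much finer than determining the leading term $2^n/n^2$, which itself overestimates the minimal depth by about $2^n/n^3$ layers.

For this precision, almost every layer has to use all of its $n(n+1)$ parameters. We work at low temperature, where each visible state has one dominant path through the hidden layers. We let each hidden unit divert exactly $n+1$ affinely independent states, whose probabilities it then controls. The diversions leave large energy differences between the paths, and these have to be cancelled. The main point is to arrange them so regularly that a few layers, running a reversible circuit, cancel the differences created by exponentially many others.

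We now place the result among earlier work. Sutskever and Hinton (2008) proved the universality of narrow deep belief networks by passing probability mass from state to state. Le Roux and Bengio (2010) and Montúfar and Ay (2011) shortened their construction, and Montúfar (2015) transferred it to DBMs by letting one part of the network cancel the influence of another. Our extension step is a low temperature relative of that cancellation. For restricted Boltzmann machines (RBMs), Montúfar and Rauh (2017) came within a logarithmic factor of the parameter count. Reinhart and De les Coves (2025, 2026) derive universality and efficient representability from low energy simulations of spin systems.

Several of our tools have predecessors. Cueto, Morton and Sturmfels (2010) studied the dimension of RBMs through most likely hidden states, letting each hidden unit cut off a Hamming ball around a codeword. Our tiles adapt this idea. Smirnov (2026) used Brouwer's theorem to pass from approximation to exact representation in belief networks, and we use it in the same way. The circuits rely on standard techniques for borrowed bits (Barenco et al., 1995; Gidney, 2015) and parallel fan-out (Moore and Nilsson, 2001).

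Section 2 contains the definitions and Section 3 the results. Section 4 explains how to extend a DBM while keeping track of the probabilities it controls. Section 5 constructs the layers and proves the theorem. Section 6 discusses what remains open. The Supplementary Material contains the circuits and the comparison with the feedforward method.

## 2 Definitions

Units take the values $\pm1$. Using $0,1$ instead gives the same model after an affine change of parameters. The visible layer has state space $X_0=\{\pm1\}^n$, and each hidden layer has state space $X=\{\pm1\}^w$. Units within a layer are numbered from $0$.

A *path* is a joint state of a sequence of layers. A *score*, or negative energy, is a function on paths of the form

$$E(\mathbf x_0,\dots,\mathbf x_L)=\sum_{l=0}^{L-1}\mathbf x_l^\top \mathbf W_l\mathbf x_{l+1}+\sum_{l=0}^L\mathbf b_l^\top\mathbf x_l+\text{const}.$$

The model $\operatorname{DBM}(n,w,L)$ consists of the distributions

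$$p(\mathbf x_0)\propto\sum_{\mathbf x_1,\dots,\mathbf x_L\in X}\exp E(\mathbf x_0,\dots,\mathbf x_L),\qquad \mathbf x_0\in X_0.$$

It has $n+(n+1)w+(L-1)w(w+1)$ weights and biases.

We write $d_H$ for the Hamming distance and $x^{(k)}$ for the state $x$ with entry $k$ negated. The indicator of $S\subseteq X$ is $1_S$, and $\mathbb R^S$ is the space of functions on $X$ that vanish outside $S$. The space of polynomial functions on $X$ of degree at most two is $\mathcal P_2$.

For dimension counts we use three facts about a nonempty semialgebraic set $Y$ (Bochnak, Coste and Roy, 1998, Section 2.8). Semialgebraic maps do not increase its dimension, $\dim\overline Y=\dim Y$, and $\dim(\overline Y\setminus Y)<\dim Y$.

## 3 Universal Approximation

A model $\mathcal M$ is a *universal approximator* if $\inf_{p\in\mathcal M}D(p^*\|p)=0$ for every distribution $p^*$, where $D$ is the Kullback-Leibler divergence. Any model containing all strictly positive distributions has this property.

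**Theorem 1.** *There is an absolute constant $C$ such that, for all $w\ge n\ge2$, the model $\operatorname{DBM}(n,w,L)$ contains every strictly positive distribution on $X_0$ whenever*

$$L\ \ge\ \frac{2^n}{w(w+1)}+C(\log_2w)^{15}.$$

*It is a universal approximator only if $L\ge\frac{2^n}{w(w+1)}-\frac1w$.*

The necessary condition is the usual parameter count, and the contribution is the sufficient condition. For layers of equal size we obtain the following.

**Corollary 2.** *The least number $L^*(n)$ of hidden layers for which $\operatorname{DBM}(n,n,L)$ is a universal approximator satisfies*

$$0\ \le\ L^*(n)-\frac{2^n-(n+1)}{n(n+1)}\ \le\ O(\log^{15}n).$$

*In particular, there are universal DBMs of width $n$ with $2^n+O(n^2\log^{15}n)$ weights and biases in total.*

The feedforward method cannot reach this bound. Let $\Delta(S)$ be the set of distributions supported in $S$. Let $\operatorname{FF}(\Delta(S))$ be the set of their images under layers of $n$ conditionally independent sigmoid units with $n$ inputs.

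**Proposition 3.** *If $\Delta(S')\subseteq\overline{\operatorname{FF}(\Delta(S))}$, then $|S'|\le|S|+n^2+1$. Hence a construction that starts with a set $\Delta(S)$ approximated by an RBM of width $n$, and enlarges it to $\Delta(X_0)$ by such steps, needs at least $(2^n-2n)/(n^2+1)$ hidden layers.*

This exceeds $L^*(n)$ by $(1+o(1))2^n/n^3$. Proposition 3 is proved in the Supplementary Material. The next two sections prove Theorem 1.

## 4 Compositional Structure

A *selection* $\gamma$ assigns to each state $x$ of the first layer a path $\gamma(x)$ starting at $x$. Its *end map* sends $x$ to the last state of that path. The scores of the selected paths form the linear space

$$V(\gamma)=\{F\circ\gamma: F\text{ is a score}\}.$$

We call $\gamma$ *exposed* if some score $E\le0$ vanishes exactly on the selected paths. These paths are then the ground states of a DBM.

**Proposition 4.** *If there is an exposed selection $\gamma:X_0\to X_0\times X^L$ with $V(\gamma)=\mathbb R^{X_0}$, then $\operatorname{DBM}(n,w,L)$ contains every strictly positive distribution.*

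*Proof.* Let $E$ expose $\gamma$. Choose scores $F_h$, depending linearly on $h\in\mathbb R^{X_0}$, with $F_h\circ\gamma=h$. Then

$$\log\sum_{\text{paths from }v}\exp(tE+F_h)=h(v)+\varepsilon_t(h)(v),$$

where $\varepsilon_t$ is continuous and tends to zero uniformly on compact sets as $t\to\infty$. Let $p$ be strictly positive. For large $t$, the map $h\mapsto\log p-\varepsilon_t(h)$ sends the closed unit ball around $\log p$ into itself. By Brouwer's theorem it has a fixed point $h$. The score $tE+F_h$ has visible marginal $p$. ∎

We build such a selection from the visible layer upwards. A set $U$ of functions on $X$ is *available at depth $L$* if there is an exposed selection $\gamma:X_0\to X_0\times X^L$, with end map $\pi$, such that

$$f\circ\pi\in V(\gamma)\quad\text{for all } f\in U\cup\mathcal P_2, \tag{1}$$

$$V(\gamma)+\{f\circ\pi:f\in\mathbb R^X\}=\mathbb R^{X_0}. \tag{2}$$

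We always replace an available set by the linear span of that set and $\mathcal P_2$. We say that $U$ *settles* $x\in X$ if $1_{\{x\}}\in U$. If an available space settles every state, then (1) and (2) give the hypothesis of Proposition 4.

Adding $\mathbf x_L^\top\mathbf x_{L+1}-w$ to an exposing score appends a *copy layer*. This preserves the end map $\pi$. It also puts $f\circ\pi$ into the space of scores for every $f\in\mathcal P_2$, because products of two coordinates become interactions between the last two layers. In particular, availability persists at all greater depths.

For a permutation $\rho$ of $X$, write $\rho U=\{f\circ\rho^{-1}:f\in U\}$. If $U$ settles $x$, then $\rho U$ settles $\rho(x)$.

**Proposition 5.** *Let $U$ be available at depth $L$. Let $G$ be a score on $X^{K+1}$ that has, for each starting state $x$, a unique maximizing path $\sigma(x)$. Let $\tau$ be the end map of $\sigma$, and put $U'=U+V(\sigma)$. Suppose that*

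- *the value function $\phi=G\circ\sigma$ belongs to $U$, and*
- *$\rho$ is a permutation of $X$ such that $U'$ settles every $x$ with $\tau(x)\ne\rho(x)$.*

*Then $\rho U'$ is available at depth $L+K+1$.*

*Proof.* Let $\gamma,\pi$ witness the availability of $U$, and let $E$ expose $\gamma$. By (1) there is a score $F$ with $F\circ\gamma=\phi\circ\pi$. Identify the first layer of $G$ with layer $L$, and consider the score $tE-F+G$.

On paths beginning with $\gamma(v)$, this score equals $G-\phi(\pi(v))$. That is at most zero, with equality exactly for the continuation $\sigma(\pi(v))$. On all other paths the score is negative when $t$ is large. So the concatenated selection $\gamma'$ is exposed. Its end map is $\tau\circ\pi$, and $V(\gamma')$ contains $V(\gamma)$ and all $f\circ\pi$ with $f\in U'$.

For every $f\in\mathbb R^X$, the second hypothesis gives $f\circ\tau-f\circ\rho\in U'$. Hence

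$$f\circ\tau\circ\pi\equiv f\circ\rho\circ\pi\pmod{V(\gamma')}.$$

This gives (1) for $f\in\rho U'$. It also gives (2), since $f\circ\rho$ ranges over all functions on $X$. A final copy layer supplies $\mathcal P_2$. ∎

We say that a permutation $\rho$ *costs* $K$ layers if, whenever $U$ is available at depth $L$, the space $\rho U$ is available at depth $L+K$. Likewise, a function $f$ costs $K$ layers if $U\cup\{f\}$ is then available at depth $L+K$. Costs are upper bounds. They add under composition of permutations and under linear combination of functions. The cost of $f\circ\rho$ is at most the sum of the costs of $\rho$, $f$ and $\rho^{-1}$.

## 5 Ground State Analysis

We first construct layers that settle $w(w+1)$ states each. Then we show how to supply their value function, and how to move the unsettled states into position, at small cost.

### 5.1 Using every parameter of a layer

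A family of *centers* $c_{j,q}\in X$, with $0\le j<w$ and $0\le q<Q$, is *admissible* if:

- **(A1)** Its entries satisfy $c_{j,q}(j)\,c_{j,q}(k)=-c_{k,q}(k)\,c_{k,q}(j)$ for all $j\ne k$ and all $q$.
- **(A2)** The $2wQ$ points $\pm c_{j,q}$ have pairwise distance at least $4$, and at least $5$ when their indices $j$ differ.

The center $c=c_{j,q}$ will be used by unit $j$ of layer $q+1$. Define its *gain* by

$$g_{j,q}(x)=\tfrac32\,c(j)\,x_j\,(c^\top x+1)-\tfrac{3w-5}{2}
=\begin{cases}4-3d_H(x,c),&x_j=c(j),\\ 1-3d_H(x,-c),&x_j=-c(j).\end{cases}$$

The gain is positive exactly on the *tile*

$$T_{j,q}=\{c,-c\}\cup\{c^{(k)}:k\ne j\}.$$

These $w+1$ points are affinely independent: $c$ and the $c^{(k)}$ affinely span the hyperplane $x_j=c(j)$, and $-c$ lies outside it. The tiles are disjoint by (A2). Let $T$ be their union, and put $\phi=\sum_{j,q}\max(g_{j,q},0)$. Thus $\phi$ equals $4$ at the centers, $1$ on the rest of $T$, and $0$ elsewhere.

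**Proposition 6.** *Consider an admissible family. If $U$ is available at depth $L$ and contains $\phi$, then $U+\mathbb R^T$ is available at depth $L+Q+1$.*

*Proof.* Put

$$G_q(x,y)=\sum_j\frac{1-x_jy_j}{2}\,g_{j,q}(x)=\sum_{j:\,y_j\ne x_j}g_{j,q}(x).$$

Each $x_jg_{j,q}(x)$ is affine in $x$, and the quadratic terms of $\sum_jg_{j,q}$ cancel by (A1). So $G_q$ is a score. We claim that

$$G_q(x,y)\le\phi(x)-\phi(y), \tag{3}$$

with equality exactly when $y=x$, or when $x\in T_{j,q}$ and $y=x^{(j)}$ for some $j$. In the latter case $y\notin T$.

The *anchor* of $x$ for $(j,q)$ is the point among $\pm c_{j,q}$ that agrees with $x$ in entry $j$. A positive gain puts $x$ within distance $1$ of its anchor. A gain of at least $-2$ puts it within distance $2$. Let $J\neq\emptyset$ be the set of entries in which $x$ and $y$ differ.

Suppose first that $g_{j,q}(x)>0$ for all $j\in J$. The tiles are disjoint, so $J=\{j\}$ and $G_q(x,y)=\phi(x)$. The state $y$ is within distance $2$ of the anchor $c'$ of $x$, hence at distance at least $2$ from all other points in (A2). It could therefore only belong to $T_{j,q}$, with anchor $c'$. But $y_j\ne c'(j)$. Thus $y\notin T$, and equality holds in (3).

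Now suppose that $g_{k,q}(x)<0$ for some $k\in J$, and assume $G_q(x,y)\ge\phi(x)-\phi(y)$. The positive gains sum to at most $\phi(x)$, so the negative gains with index in $J$ sum to at least $-\phi(y)$. Negative gains lie in $\{-2,-5,\dots\}$. Hence $y$ is a center, and every gain with index in $J$ is at least $-2$. All the corresponding anchors are then within distance $2$ of $x$, so (A2) forces $J=\{k\}$. But now the center $y$ is within distance $3$ of the anchor and differs from it in entry $k$, contradicting (A2). This proves the claim.

Let $G=\sum_{q<Q}G_q(\mathbf x_q,\mathbf x_{q+1})$. Summing (3) gives $G\le\phi(\mathbf x_0)-\phi(\mathbf x_Q)\le\phi(\mathbf x_0)$. Exactly one path $\sigma(x)$ from $x$ attains $\phi(x)$. If $x\notin T$, it is constant. If $x\in T_{j,q}$, it flips entry $j$ between layers $q$ and $q+1$ and makes no other change.

Next we show by induction on $q$ that $U'=U+V(\sigma)$ settles every tile. Let $f$ be affine. Outside the tiles with second index less than $q$, the score $f(\mathbf x_q)\,\mathbf x_{q+1}(j)$ takes on $\sigma(x)$ the value

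$$f(x)x_j-2f(x)x_j1_{T_{j,q}}(x).$$

The earlier tiles are settled and $f(x)x_j\in\mathcal P_2$. Hence $f(x)x_j1_{T_{j,q}}(x)$ belongs to $U'$. By affine independence, $f$ can take arbitrary values on $T_{j,q}$, so this tile is settled too.

The end map of $\sigma$ is the identity outside $T$. Proposition 5 therefore applies with $\rho$ the identity. ∎

### 5.2 Rearranging the states

For a nonempty set $I$ of units and $u\in\{\pm1\}^I$, let $\chi_{I,u}$ be the indicator of $\{x:x_I=\pm u\}$. The *swap* $\tau_{I,u}$ negates $x_I$ on this set and fixes all other states.

**Proposition 7.** *Any product of swaps on disjoint sets of at most three units costs $2$ layers. The indicator of a face $\{x:x_I=u\}$ costs $4|I|$ layers.*

*Proof.* Let $k=|I|$ and consider the score

$$(k-1)\,x_I^\top y_I-(u^\top x_I)(u^\top y_I)+\sum_{i\notin I}x_iy_i .$$

For $i\in I$, the coefficient of $y_i$ is $(k-1)x_i-u_i\,u^\top x_I$. It equals $-x_i$ if $x_I=\pm u$. Otherwise $|u^\top x_I|\le k-2$, and it has the sign of $x_i$. So the unique maximizer is $y=\tau_{I,u}(x)$, and the value function is

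$$2k\,\chi_{I,u}(x)-(u^\top x_I)^2+\text{const}.$$

For $k\le3$, the function $\chi_{I,u}$ is even and depends on at most three entries, so it lies in $\mathcal P_2$. Using the first two terms of the score on each of several disjoint sets, and copying the remaining units, gives the first statement by Proposition 5.

For arbitrary $I$, suppose $\chi=\chi_{I,u}\in U$. Since $\chi$ is invariant under the involution $\tau_{I,u}$, we can apply Proposition 5 twice. This makes $U+V(\sigma)$ available after four layers, where $\sigma$ is the selection just described. For $i\in I$ and $j\notin I$, the scores $x_i-y_i$ and $(x_iy_j-x_jy_i)$ show that $V(\sigma)$ contains $x_i\chi$ and $x_ix_j\chi$. Now $\frac12(1+u_ix_i)\chi$ is the indicator of $\{x_I=u\}$, and $\frac12(1\pm x_ix_j)\chi$ are the functions $\chi_{I\cup\{j\},u'}$ for the two extensions $u'$ of $u$. The second statement follows by induction, starting from $\chi=1$ when $|I|=1$. ∎

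From now on we describe $x\in X$ by a sign $s$ and a word $z\in\mathbb F_2^{w-1}$:

$$s=x_0,\qquad x_k=s(-1)^{z_k}\quad(1\le k<w).$$

Negating $x$ changes $s$ and preserves $z$. A *circuit* acts on $z$ and preserves $s$. It consists of *rounds* of gates on disjoint bits. The gates are NOT ($z_i\mathrel{+}=1$), CNOT ($z_i\mathrel{+}=z_j$) and Toffoli ($z_i\mathrel{+}=z_jz_k$). Reversing the order of the rounds inverts a circuit.

**Proposition 8.** *Each round costs $O(\log w)$ layers.*

*Proof.* A NOT is a swap on one unit. On three units $(i,j,k)$, the swaps with patterns $(+,+,-)$ and $(-,+,-)$ together negate all three entries exactly when $x_j\ne x_k$. Following them by the swap on $(j,k)$ with pattern $(+,-)$ gives $x_i\mapsto x_ix_jx_k$. This is the operation $z_i\mathrel{+}=z_j+z_k$, and any number of these on disjoint triples cost $6$ layers. Taking $k=0$, with $z_0=0$, gives a single CNOT.

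Two disjoint CNOTs $z_i\mathrel{+}=z_j$ and $z_{i'}\mathrel{+}=z_{j'}$ have the same effect as the sequence

$$z_{i'}\mathrel{+}=z_i+z_j,\qquad z_i\mathrel{+}=z_j,\qquad z_{i'}\mathrel{+}=z_i+z_{j'}.$$

Pairing up the gates thus reduces a round of $r$ CNOTs to a round of $\lceil r/2\rceil$, at a cost of $12$ layers. By recursion, a round of CNOTs costs $O(\log w)$.

Finally, the swap with pattern $(+,+,+)$ exchanges the values $000$ and $111$ of $(z_i,z_j,z_k)$. After conjugation by $z_j\mathrel{+}=z_i$ and $z_k\mathrel{+}=z_i$, it exchanges $000$ and $100$. Up to NOTs, this is a Toffoli gate. All these steps run in parallel on disjoint triples. ∎

Write $[z]_k=\sum_{r=1}^k2^{r-1}z_r$ and $[z]=[z]_{w-1}$, reading the bits as integers. An *addition* is a permutation that replaces $[z]_k$ by $[z]_k+\lambda$ modulo $2^k$ and preserves $s$ and the other bits. Here $\lambda=\lambda_0+\lambda_1z_{k+1}$ with integer coefficients, and $\lambda_1=0$ if $k=w-1$. A state *overflows* if $[z]_k+\lambda\notin[0,2^k)$.

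**Proposition 9.** *Let $\rho$ be an addition. If $U$ is available at depth $L$ and settles all overflowing states, then $\rho U$ is available at depth $L+3$.*

*Proof.* Since $sz_r=(x_0-x_r)/2$, both $\mu(x)=s[z]_k$ and $\nu(x)=s([z]_k+\lambda)$ are linear in $x$. Consider the score

$$G(x,y,y')=2\nu(x)\mu(y)-\mu(y)\mu(y')+t\Big(y^\top y'+\sum_{r\notin\{1,\dots,k\}}x_ry_r\Big).$$

For large $t$, every maximizer has $y'=y$ and $y_r=x_r$ for $r\notin\{1,\dots,k\}$. On such paths, $G=\nu(x)^2-(\mu(y)-\nu(x))^2+\text{const}$. So the maximizer is unique, and its lowest $k$ bits store the integer in $[0,2^k)$ nearest to $[z]_k+\lambda$. Outside the overflowing states, the end map agrees with $\rho$ and the value function agrees with an element of $\mathcal P_2$. Proposition 5 applies. ∎

Assume now that $w$ exceeds a sufficiently large absolute constant. Put $a=\lceil\log_2(w+1)\rceil$, and let $\ell$ be the least positive integer with $2^\ell>2^a\ell^5$. Then

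$$\ell=\Theta(\log w),\qquad 2^\ell=O(w\ell^5).$$

Let $d=w-1-2\ell$. Divide the bits of $z$ into three registers: the lowest $d$ bits $D$, the next $\ell$ bits $B$, and the highest $\ell$ bits $A$. We denote by $(s,i,j,q)$ the state with sign $s$ in which $A,B,D$ store the integers $i,j,q$. Put $\epsilon_0=-1$ and $\epsilon_i=1$ for $i>0$.

**Proposition 10.** *There is an admissible family $c_{j,q}$, $0\le j<w$, $0\le q<2^d$, and there are circuits with the following properties.*

1. *A circuit $\eta$ with $O(\ell^4)$ rounds satisfies, for all $i,j<w$ and all $s,q$,*
$$\eta(s,w,j,q)=s\,c_{j,q},\qquad \eta(s\epsilon_i,i,j,q)=s\,c_{j,q}^{(i)}.$$
2. *A circuit $\kappa$ with $O(\ell^2)$ rounds is an involution preserving $s,j,q$. For $j<w$, it exchanges the values $i=j$ and $i=w$ and fixes the other values of $i$.*
3. *Every addition with $k\ge d$ and $\lambda_0,\lambda_1$ divisible by $2^d$ is a circuit with $O(\ell^3)$ rounds.*

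The proof is in the Supplementary Material.

### 5.3 Proof of Theorem 1

Put $m=w(w+1)$. For $1\le Q\le2^d$, consider the box of $2mQ$ states

$$R_Q=\{(s,i,j,q): s=\pm1,\ i\le w,\ j<w,\ q<Q\}.$$

**Proposition 11.** *If $U$ is available at depth $L$ and settles all states with $q\ge Q$, then $U+\mathbb R^{R_Q}$ is available at depth $L+2Q+O(\ell^5)$.*

For $Q=2^d$ there are no states with $q\ge Q$, so every available space qualifies.

*Proof.* For either sign $\epsilon$, the centers $\epsilon c_{j,q}$ with $q<Q$ form an admissible family. Let $\phi^\epsilon$ be its value function. By Proposition 10, the nonzero values of $\phi^\epsilon\circ\eta$ are the following, for $j<w$ and $q<Q$:

- $4$ at $(\epsilon,w,j,q)$;
- $1$ at $(-\epsilon,w,j,q)$;
- $1$ at $(\epsilon\epsilon_i,i,j,q)$, for $i<w$ and $i\ne j$.

Let $S^\epsilon$ be the set of these states. Dropping the restriction $q<Q$ gives a function $\psi^\epsilon$ of $(s,i,j)$ alone, which differs from $\phi^\epsilon\circ\eta$ only on settled states.

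Call a set a *rectangle* if it is defined by fixing $s$ and restricting $i$ and $j$ to intervals. By dyadic decomposition, a rectangle is a disjoint union of $O(\ell^2)$ faces of codimension at most $2\ell+1$. Its indicator therefore costs $O(\ell^3)$ layers. The excluded diagonal $\{(\epsilon\epsilon_j,j,j,q):j<w\}$ is the image of two rectangles under $\kappa$. So $\psi^\epsilon$ is a linear combination of a bounded number of indicators of rectangles and their $\kappa$-images, and it costs $O(\ell^3)$ layers.

Adjoin $\psi^\epsilon$ and apply $\eta$. The resulting space contains $\phi^\epsilon$. Apply Proposition 6, and then $\eta^{-1}$. Altogether this adjoins $\mathbb R^{S^\epsilon}$ using $Q+O(\ell^5)$ layers.

Do this for $\epsilon=+1$, apply $\kappa$, do it for $\epsilon=-1$, and apply $\kappa$ again. The hypothesis on settled states persists because $\kappa$ preserves $q$. The final space contains $U$ and settles $S^+\cup\kappa(S^-)$. This union is $R_Q$. Indeed, $S^+$ contains both signs for $i=w$, the set $\kappa(S^-)$ contains both signs for $i=j$, and the two sets contain opposite signs for every other $i$. ∎

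We move an interval of states onto $R_Q$ by long division. For $M\le2^k$, a *division step* $(k,M)$ consists of two additions:

1. Add $2^k-M$ to the lowest $k+1$ bits.
2. Add $(M-2^k)(1-z_{k+1})$ to the lowest $k$ bits.

Suppose the lowest $k+1$ bits store $eM+r$, with $e\in\{0,1\}$ and $0\le r<M$. Then the step produces $e2^k+r$, and neither addition overflows.

Let $\delta_Q$ consist of the steps $(d+\ell+p,\,2^pwQ)$ for $p=\ell-1,\dots,0$, followed by the steps $(d+p,\,2^pQ)$ for $p=\ell-1,\dots,0$. The first group divides by $wQ$, and the second divides the remainder by $Q$. For every $(s,i,j,q)\in R_Q$, it sends the state with sign $s$ and $[z]=(iw+j)Q+q$ to $(s,i,j,q)$. Thus $\delta_Q$ maps $\{[z]<mQ\}$ onto $R_Q$ by $4\ell$ additions, without overflow on these states.

We can now assemble the DBM. Begin with the score

$$\sum_{k<n}v_ky_k+\sum_{n\le k<w}v_0y_k-w,\qquad v\in X_0,\ y\in X,$$

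and a copy layer. The end map is injective, so (2) holds. Its image is $\{[z]<2^{n-1}\}$, and functions supported outside the image satisfy (1) trivially. Hence at depth $2$ the following invariant holds with $N=2^{n-1}$:

> An available space settles all states with $[z]\ge N$.

While $N\ge m2^d$, take $Q=2^d$ and apply $\delta_Q$, Proposition 11 and $\delta_Q^{-1}$. This settles $\{[z]<m2^d\}$. Then subtract $m2^d$ from $[z]$ modulo $2^{w-1}$. The invariant now holds with $N-m2^d$. All additions in this pass have coefficients divisible by $2^d$. By Propositions 8, 10 and 11, the pass takes $2Q+O(\ell^5)$ layers.

If $0<N<m2^d$ remains, take $Q=\lceil N/m\rceil$. Every unsettled state has $[z]<mQ$, so at each addition of $\delta_Q$ all overflowing states are settled. Proposition 9 implements $\delta_Q$ with $12\ell$ layers. Afterwards all states outside $R_Q$ are settled, and Proposition 11 settles the rest.

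The values of $Q$ over all passes sum to $\lceil2^{n-1}/m\rceil$. The number of passes is at most

$$1+\frac{2^{w-1}}{m2^d}=1+\frac{2^{2\ell}}{m}=O(\ell^{10}).$$

So every state is settled at depth

$$2+2\Big\lceil\frac{2^{n-1}}m\Big\rceil+O(\ell^{15})=\frac{2^n}{w(w+1)}+O(\log^{15}w),$$

and at every greater depth. Proposition 4 gives the sufficient condition for large $w$. For the finitely many remaining widths, Proposition 7 settles all states one at a time at depth $2+4w2^w$. Enlarging $C$ covers these cases.

For the necessary condition, note that the visible distribution is a rational function of the exponentiated parameters. The closure of the model therefore has dimension at most the number of parameters. A universal approximator is dense in the simplex by Pinsker's inequality, so

$$n+(n+1)w+(L-1)m\ge2^n-1.$$

This rearranges to $L\ge\frac{2^n}{m}+1-\frac{n+1}{w}$, which is at least $\frac{2^n}{m}-\frac1w$. ∎

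## 6 Conclusion

The depth of a universal DBM is determined by its parameter count, up to polylogarithmically many layers, at every width $w\ge n$. In our construction almost every hidden unit controls as many probabilities as it has parameters. This uses the fact that an undirected layer is not normalized separately for each input: a unit can behave almost deterministically and still reweight the paths through it.

We have not optimized the exponent $15$ or the constant $C$, and we give no bound on the size of the weights. We do not know whether the rounded parameter count is the exact minimal depth for large $n$. Proposition 3 limits a method of proof and is not a lower bound for deep belief networks. Whether those networks need more layers than DBMs is not decided here.

## Supplementary Material

### Circuits with borrowed bits

We record four standard constructions with their round counts. A *conjunction* is a product of literals $z_k$ or $1+z_k$ on distinct bits of $A\cup B$. Helper bits are borrowed from $D$. They may have any initial values and are always restored.

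**(a) Parity and fan-out take $O(\ell)$ rounds.** To add the sum of a set of bits to another bit, accumulate the sum along a binary tree of CNOTs, add it, and undo the tree. Reversing this circuit and exchanging controls with targets gives the transposed linear map. That map adds one bit to every bit of the set.

**(b) Adding a conjunction to a bit outside it takes $O(\ell)$ rounds.** Let the literals be $\xi_1,\dots,\xi_r$, the helpers $y_0,\dots,y_{r-1}$, and the target $y_r$. Let $\Gamma_r$ perform $y_p\mathrel{+}=\xi_py_{p-1}$ for $p=1,\dots,r$. For fixed literals this is linear in $y$. So applying $\Gamma_r^{-1}$, a NOT on $y_0$, and $\Gamma_r$ adds

$$(1,\ \xi_1,\ \xi_1\xi_2,\ \dots,\ \xi_1\cdots\xi_r)$$

to $y$. Repeating with $\Gamma_{r-1}$ cancels every entry but the last.

**(c) Adding to each bit of $D$ its own conjunction, or zero, takes $O(\ell^3)$ rounds.** Split the targets into $O(\ell)$ batches of size at most $d/(2\ell+2)$. Within a batch, give each target private helpers for (b) and one further private helper $h$. Run the circuits (b) in parallel, replacing each step $y_p\mathrel{+}=\xi y_{p-1}$ by

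$$y_p\mathrel{+}=hy_{p-1},\qquad h\mathrel{+}=\xi,\qquad y_p\mathrel{+}=hy_{p-1},\qquad h\mathrel{+}=\xi .$$

The Toffoli gates of different targets are now disjoint. The updates of the helpers $h$, grouped by control bit, are disjoint fan-outs followed by NOTs. Each of the $O(\ell)$ steps of a batch thus takes $O(\ell)$ rounds.

**(d) Nearly affine maps on $A$ or on $B$ take $O(\ell^3)$ rounds.** An affine bijection of one register takes $O(\ell^2)$ rounds by Gaussian elimination. So does a transposition of two values, since it is affinely conjugate to a NOT controlled by all other bits of the register.

Now consider an injective map from a subset of $\{0,\dots,2^a-1\}$ to $\mathbb F_2^\ell$. Suppose it agrees, except at $O(\ell)$ points, with an injective affine function of the $a$ binary digits. Extend that function to an affine bijection, and correct each wrong value by transposing it with the desired one. By injectivity, no correct value is disturbed.

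### Proof of Proposition 10

We identify $A,B,D$ with their sets of indices. Let $e_1,\dots,e_{w-1}$ be the unit vectors of $\mathbb F_2^{w-1}$, and put $e_0=\mathbf 1$ and $e_w=\mathbf 0$. For $i<w$, flipping unit $i$ adds $e_i$ to $z$ and multiplies $s$ by $\epsilon_i$.

**The code.** We use a code of extended Hamming type. Let $\beta(k)\in\mathbb F_2^A$ consist of the $a$ digits of $k$, their sum plus one, two ones, and zeros. The map $\beta$ is affine and injective, and its values have odd weight at least three.

Define a linear map $H:\mathbb F_2^{w-1}\to\mathbb F_2^A$ that is the identity on $A$ and has $He_k=\beta(k)$ for $k\in D$. Choose its columns in $B$ so that $He_0,\dots,He_w$ are distinct. Uniformly random columns achieve this with positive probability. Indeed, a collision must involve an index in $B\cup\{0\}$. There are at most $(\ell+1)w<2^\ell$ such pairs, and each collides with probability $2^{-\ell}$.

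Let $u_q$ be the unique word in $\ker H$ that stores $q$ in $D$ and vanishes on $B$. The columns of $H$ in $A\cup D$ are distinct and have odd weight, so no one, two or three of them sum to zero. Hence the words $u_q$ have pairwise distance at least $4$.

**The centers.** Let $\mathcal N\subseteq\mathbb F_2^B$ be the set of words within distance $4$ of $\mathbf 0$ or $\mathbf 1$. It has at most $\ell^4$ elements. We construct a matrix $(\Omega_{jk})_{0\le j,k<w}$ over $\mathbb F_2$ with

$$\Omega_{jj}=0,\qquad \Omega_{jk}+\Omega_{kj}=1\quad(j\ne k).$$

Each choice of an entry below also fixes the transposed entry. Write $\Omega_j$ for row $j$.

1. Choose the $B\times B$ block so that no two of its rows sum to an element of $\mathcal N$. In a random block, the sum of two rows has $\ell-2$ independent uniform entries. So the probability of failure is at most $\ell^2\cdot\ell^4\cdot2^{2-\ell}<1$.
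2. Choose an $a$-dimensional subspace $\Lambda\subseteq\mathbb F_2^B$ with $\Lambda\cap\mathcal N=\{\mathbf 0\}$. Its basis can be chosen greedily, as in the Gilbert-Varshamov bound, because $2^a|\mathcal N|<2^\ell$. Since also $2^a\ell|\mathcal N|<2^\ell$, some coset of $\Lambda$ avoids all sets $\Omega_j|_B+\mathcal N$ with $j\in B$. Let $\alpha$ be an affine bijection from $\mathbb F_2^a$ onto this coset, and put $\Omega_j|_B=\alpha(j)$ for $j\notin B$.
3. For $j,k\in D\cup\{0\}$, put $\Omega_{jk}=1$ exactly when $j<k$. For these $j$, choose $\Omega_j|_A$ so that $H(\Omega_{j1},\dots,\Omega_{j,w-1})=0$. Complete the $A\times A$ block in any permitted way.

Put $t_j=(\Omega_{jk}+\Omega_{j0})_{1\le k<w}$. Since $\mathcal N+\mathbf 1=\mathcal N$, we have

$$(t_j+t_k)|_B\notin\mathcal N\qquad(j\ne k). \tag{4}$$

For $j\in D\cup\{0\}$ we have $\Omega_{j0}=0$, and therefore

$$Ht_j=0,\qquad t_j|_B=\alpha(j),\qquad t_j(k)=1_{\{j<k\}}\quad(k\in D). \tag{5}$$

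Let $c_{j,q}$ be the state with $s=1$ and $z=t_j+u_q$. With the convention $u_q(0)=0$,

$$c_{j,q}(j)\,c_{j,q}(k)=(-1)^{\Omega_{jk}+u_q(j)+u_q(k)},$$

which gives (A1). Two of the points $\pm c_{j,q}$ with different $j$ differ in at least five entries of $B$, by (4). With equal $j$ and opposite signs, they differ on all of $B$. With equal $j$, equal signs and different $q$, they have distance at least $4$. This proves (A2).

**The circuit $\eta$.** For $i\le w$ and $j<w$, we must transform the register contents $(i,j,q)$ into the word $y=t_j+u_q+e_i$. We do so in six steps.

1. Add $(t_j+e_i)|_D$ to $D$, which then holds $y|_D$. By (5), bit $k\in D$ receives
$$1_{\{i=0\}}+1_{\{i=k\}}+1_{\{j<k\}}+\sum_{j'\in A\cup B}t_{j'}(k)\,1_{\{j=j'\}}.$$
After dyadic decomposition of $\{j<k\}$, this is a sum of $O(\ell)$ conjunctions. By (c), the step takes $O(\ell^4)$ rounds.
2. Replace $j$ by $t_j|_B$ in $B$. This map is injective by (4) and agrees with $\alpha$ except at $O(\ell)$ points, so (d) applies.
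3. Add $e_i|_B$ to $B$, using $2\ell$ operations (b) controlled by $A$. Now $B$ holds $y|_B$.
4. Replace $i$ by $He_i$ in $A$. This map is injective and agrees with $\beta$ except at $O(\ell)$ points, so (d) applies.
5. Add $Ht_j$ to $A$. The sets $Y_j=\{(t_j+e_i)|_B:0\le i\le w\}$ have $\ell+2$ elements each and are disjoint by (4). So the content of $B$ determines $j$. By (5), only the $2\ell$ indices $j\in A\cup B$ require any action. Hence $O(\ell^3)$ operations (b), controlled by $B$, suffice. Now $A$ holds $H(t_j+e_i)=Hy$.
6. Add $\sum_{k\in B\cup D}y_kHe_k$ to $A$, using $\ell$ parities. Since $H$ is the identity on $A$, this leaves $y|_A$.

The total is $O(\ell^4)$ rounds.

**The circuit $\kappa$.** Note that $w<2^{\ell-1}$. Let $\theta_0$ and $\theta_w$ be the transpositions of values of $A$ that exchange $2^{\ell-1}$ with $0$ and with $w$, respectively. Let $\omega$ add the lowest $a$ bits of $B$ to those of $A$, bitwise over $\mathbb F_2$, when the highest bit of $A$ is zero. For $j<w$, the involution $\omega\theta_0\omega$ transposes the values $j$ and $2^{\ell-1}$. Hence $\kappa=\theta_w\omega\theta_0\omega\theta_w$ transposes $j$ and $w$. It takes $O(\ell^2)$ rounds.

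**The additions.** An addition as in part 3 involves only bits of $A\cup B$. It is a product of $O(\ell)$ additions of powers of two, some of them controlled by $z_{k+1}$. To add $2^{p-1}$, go through $r=k,k-1,\dots,p$ and flip $z_r$ if $z_p,\dots,z_{r-1}$ are all one. In total this uses $O(\ell^2)$ operations (b), and so $O(\ell^3)$ rounds. ∎

### Comparison with the feedforward method

*Proof of Proposition 3.* The activation probabilities of one sigmoid unit, as functions of its $n$ inputs, form a semialgebraic set $\mathcal L\subseteq(0,1)^{X_0}$ of dimension $n+1$. Hence $\overline{\mathcal L}\setminus\mathcal L$ has dimension at most $n$. By compactness, every distribution in $\overline{\operatorname{FF}(\Delta(S))}$ is the output of a distribution in $\Delta(S)$ under $n$ conditionally independent units from $\overline{\mathcal L}$.

If unit $j$ belongs to $\mathcal L$, then both of its values have positive probability for every input. The support of the output is then invariant under flipping entry $j$, so it has even cardinality. Outputs whose support has odd cardinality therefore use only units from $\overline{\mathcal L}\setminus\mathcal L$. They form a set of dimension at most $|S|-1+n^2$.

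Choose $S''\subseteq S'$ of odd cardinality with $|S''|\ge|S'|-1$. The distributions with support exactly $S''$ form a set of dimension $|S''|-1$. It follows that $|S''|\le|S|+n^2$, which proves the first statement.

An RBM of width $n$ has $n^2+2n$ parameters, so the initial set has at most $n^2+2n+1$ elements. Reaching $X_0$ after $L-1$ further steps requires $2^n\le2n+L(n^2+1)$. ∎
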